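# Transitive altruism and the stable capacity of slotted ALOHA games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under throughput-based costs, altruism does not move the efficient Nash equilibrium of a slotted ALOHA game. We ask which patterns of altruism keep it locally stable under the synchronous Jacobi dynamics, for any number of players and all smooth, strictly concave utilities. If the altruism weights are *transitive*, *i.e.*, obey a multiplicative triangle inequality, the equilibrium is stable whenever total demand is at most $1/e$. If the inequality may fail by a factor $\kappa$, the demand that can be guaranteed is exactly $\kappa^{-1}e^{-1/\kappa}$. Four players in a chain, each caring only about his/her neighbors, can be unstable at arbitrarily small demand and arbitrarily weak altruism. For classes of players who care about their own class, some positive demand is stable for all class sizes and utilities if and only if "cares about" is a transitive relation.

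## I. Introduction

Altruism in a wireless network is seldom uniform. A node may defer to its own team, to traffic of higher priority, or to the nodes nearest to it. We study how this choice affects the stability of random medium access.

Selfish ALOHA players with strictly feasible throughput demands have two interior Nash equilibria [2], [3]. The one with smaller transmission probabilities, which we call *efficient*, is locally stable [2]; see [4] for networks with spatial reuse. Kesidis, Jin, Azad and Altman [1] observed that both equilibria persist under every matrix of altruism weights, while their stability can change. They analyzed two equally altruistic players and expected their findings to survive small asymmetries. A sufficient stability condition for $N$ identical players, in a different model of altruism, is given in [5].

Since the equilibrium is the same for every matrix of weights, one can ask: *who may care about whom without destabilizing it?* We know of no earlier treatment of this question. The deciding property turns out to be transitivity: a player who cares about $j$ should also care about those whom $j$ cares about. Otherwise, the throughput that $i$ concedes to $j$ is passed on, after a delay, to a player whom $i$ ignores, and such delays can build up to an oscillation.

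Transitive altruism networks appear in the income-transfer game of [6], where they govern the presence of intermediaries. That game has a potential whether or not the network is transitive. In matrix theory the same inequality is the path product condition [7]. Our Jacobian is, up to sign, a rank-one perturbation of an M-matrix and also a product of two M-matrices, and neither form implies stability [8], [9]. Our stability proof borrows the idea of a Popov multiplier [10]. Our counterexamples use the familiar instability of long negative feedback loops, *e.g.*, [11].

Section II sets up the game. Section III proves stability under transitive and nearly transitive altruism and finds the exact guaranteed demand. Section IV treats intransitive altruism. Section V discusses the scope of the results, and Section VI summarizes.

## II. ALOHA games on an altruism network

### *A. Players and equilibria*

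There are $N\ge2$ players. Player $i$ transmits with probability $q_i$ and obtains throughput $\gamma_i=q_i\prod_{j\ne i}(1-q_j)$. As in [1], he/she maximizes

$$\sum_j a_{ij}\,\big(U_j(\gamma_j)-M\gamma_j\big),\qquad a_{ii}=1,\quad a_{ij}\ge0, \tag{1}$$

where $M>0$ is the price. In the notation of [1], $a_{ij}=\alpha_{ij}/\alpha_{ii}$, so we assume $\alpha_{ii}>0$. We call $A=(a_{ij})$ the *altruism network*.

Throughout, each $U_i$ is $C^2$ and strictly concave, and has a demand $y_i>0$ with

$$U_i'(y_i)=M,\qquad d_i:=-y_i^2\,U_i''(y_i)>0.$$

We call $d_i$ the *curvature* of player $i$ and $Y:=\sum_i y_i$ the total demand. A play $q$ with $\gamma(q)=y$ maximizes every term of (1), so it is a Nash equilibrium point (NEP) for every $A$ [1, Claim 1].

These plays are given by $q_i/(1-q_i)=\lambda y_i$, where

$$\psi(\lambda):=\frac{\lambda}{\prod_i(1+\lambda y_i)}=1 .$$

Write $G:=\sum_i q_i$ for the offered load. Then $\mathsf d\log\psi/\mathsf d\log\lambda=1-G$, which decreases strictly in $\lambda$. So at most one solution has $G<1$. This is the *efficient NEP*, and $q$ denotes it from now on.

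For $\kappa\ge1$ we have $\psi(1/(\kappa Y))>e^{-1/\kappa}/(\kappa Y)$. Hence

$$Y\le\kappa^{-1}e^{-1/\kappa}\quad\Rightarrow\quad\text{the efficient NEP exists and }\ \kappa\sum_i\frac{q_i}{1-q_i}<1. \tag{2}$$

Any positive vectors $q$ and $d$ with $G<1$ arise from some game: put $y=\gamma(q)$ and take quadratic utilities. Only the ratios of the $d_i$ will matter, so the two-parameter arctan utilities of [1, Section IV-B] would serve equally well.

### *B. Linearized Jacobi dynamics*

Let $Q_i$ be the best response of player $i$. The Jacobi dynamics are $\dot q_i=Q_i-q_i$. We call the NEP *stable* if all eigenvalues of their Jacobian have negative real part, and *unstable* if one has positive real part. Define

$$h_i:=(1-q_i)^2d_i+q_i^2\sum_{j\ne i}a_{ij}d_j,\qquad L_{ij}:=\frac{(\delta_{ij}-q_i)\,a_{ij}d_j}{h_i}. \tag{3}$$

*Claim 1:* The Jacobian at the efficient NEP is similar to $-K$, where $K:=L(I-\mathbf 1q^{\mathrm T})$ has unit diagonal. If $s\in\mathbb C$ and a vector $u$ satisfy

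$$(sI+L)u=\mathbf 1\qquad\text{and}\qquad \chi(s):=1-G+s\,q^{\mathrm T}u=0, \tag{4}$$

then $s$ is an eigenvalue of the Jacobian.

*Proof:* At the NEP, $U_j'=M$ and $\partial\gamma_j/\partial q_k=y_j(\delta_{jk}-q_k)/(q_k(1-q_k))$. In the coordinates $\log(q_k/(1-q_k))$, the $(i,k)$ second derivative of (1) is therefore

$$-\sum_j a_{ij}d_j(\delta_{ij}-q_i)(\delta_{jk}-q_k)=-h_iK_{ik},$$

which equals $-h_i$ when $k=i$. The implicit function theorem gives the first assertion. Under (4), the vector $z=su-\mathbf 1$ has $q^{\mathrm T}z=-1$. So $z\ne0$ and $-Kz=-sLu=sz$. □

### *C. Transitivity and stable capacity*

The *index* of $A$ is the least $\kappa\ge1$ such that, for all distinct players,

$$a_{ij}a_{jk}\le\kappa\,a_{ik}\qquad\text{and}\qquad a_{ij}a_{ji}\le\kappa^2. \tag{5}$$

It is infinite if there is no such $\kappa$. A network of index 1 is *transitive*. Examples are:

- individual degrees of altruism, $a_{ij}=\rho_i\le1$ for $j\neq i$, which include the symmetric model of [1] with $\alpha\ge1/N$;
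- disjoint teams, each maximizing its own welfare;
- priority orders, with weight 1 on all players of equal or higher priority and 0 on the rest;
- $a_{ij}=e^{-\mathrm{dist}(i,j)}$ for any metric.

The *stable capacity* of a family of networks is the supremum of the numbers $Y_0\ge0$ with the following property: for every network in the family and all utilities with $Y\le Y_0$, the efficient NEP exists and is stable.

## III. Stability under transitive altruism

### *A. A condition that does not involve the curvatures*

*Claim 2:* Let $A$ have index at most $\kappa<\infty$, and put $p_i:=\kappa q_i/(1-q_i+\kappa q_i)$. The efficient NEP is stable if either

(a) $\kappa\sum_i q_i/(1-q_i)\le1$, or

(b) $\sum_i p_i<1$ and $\max_i p_i\le1/8$.

For a transitive network we may take $p=q$. Then (b) covers every efficient NEP at which no player transmits in more than one slot in eight.

*Proof:* We show that, at each frequency, all entries of $(\mathrm i\omega I+L)^{-1}\mathbf 1$ lie in a common half-plane. This keeps eigenvalues off the imaginary axis.

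*1) Factorization.* Put $B_{ii}=1$ and $B_{ij}=a_{ij}/\kappa$ for $i\neq j$. By (5), $B_{ij}B_{jk}\le B_{ik}$ for all $i,j,k$. Hence

$$B_{ij}(Bv)_j\le(Bv)_i\qquad\text{for every vector } v\ge0. \tag{6}$$

Let $D=\mathrm{diag}(d)$, $S=Bd$ and $t_j=(1-p_j)(1-q_j)d_j+p_jq_j(S_j-d_j)$. Dividing the numerator and denominator of $L_{ij}$ in (3) by $1-q_i+\kappa q_i$ gives

$$L=\mathrm{diag}(t)^{-1}\,(I-\mathrm{diag}(p)B)\,D .$$

Since $q_j\le p_j$ and $S_j\ge d_j$,

$$(1-p_j)^2d_j\le t_j\le d_j+p_j^2S_j . \tag{7}$$

Let $P=\sum_jp_j$. Condition (a) reads $\sum_j p_j/(1-p_j)\le1$, so it implies

$$p_j\le\tfrac12\qquad\text{and}\qquad \sum_j\frac{p_j^2}{1-p_j}\le1-P. \tag{8}$$

Thus $P<1$ in both cases. Entrywise, $B\,\mathrm{diag}(p)B\le PB$, so $\mathrm{diag}(p)B$ has spectral radius at most $P$. It follows that $L$ has a nonnegative inverse, and its off-diagonal entries are nonpositive. It is therefore a nonsingular M-matrix, and its eigenvalues have positive real part [12].

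Put $\tau_j=t_j/d_j$. Choose $\beta=\min\{\tfrac12,\tau_1,\dots,\tau_N\}$ in case (a) and $\beta=\tfrac34$ in case (b). In both cases $\tau_j\ge\beta$ for all $j$; in case (b) this follows from (7).

*2) Frequency response.* For $s=\mathrm i\omega$ with $\omega\ge0$, let

$$w=(1+\beta s)\,D\,(sI+L)^{-1}\mathbf 1,\qquad Bw=R-\mathrm iJ,$$

with $R,J$ real. Then $(1+s\tau_j)w_j=(1+\beta s)t_j+p_j(Bw)_j$. Write $1/(1+s\tau_j)=c_j-\mathrm i\sigma_j$, so that

$$\sigma_j=\omega\tau_jc_j,\qquad \omega\tau_j\sigma_j=1-c_j,\qquad \sigma_j^2=c_j(1-c_j)\le\tfrac14 .$$

Taking real and imaginary parts,

$$\mathrm{Re}\,w_j=f_j+p_j(c_jR_j-\sigma_jJ_j),\qquad -\mathrm{Im}\,w_j=g_j+p_j(\sigma_jR_j+c_jJ_j), \tag{9}$$

where $f_j=t_jc_j+\beta d_j(1-c_j)$ and $g_j=\sigma_j(t_j-\beta d_j)$. These satisfy

$$f_j\ge\beta d_j,\qquad \omega f_j\ge\sigma_jd_j,\qquad g_j\ge0. \tag{10}$$

Set $\bar c=\sum_jp_jc_j$ and $\bar\sigma=\sum_jp_j\sigma_j$. The Cauchy–Schwarz inequality and $\tau_j\ge\beta$ give, respectively,

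$$\bar\sigma^2\le\bar c\,(P-\bar c),\qquad \beta\omega\bar\sigma\le P-\bar c. \tag{11}$$

*3) If $R\ge0$, then $\mathrm{Im}\,w\le0$ and $R>0$.* Assume $R\ge0$. The second equation of (9) says that $(I-\mathrm{diag}(p_jc_j)B)(-\mathrm{Im}\,w)\ge0$. This matrix has a nonnegative inverse, so $\mathrm{Im}\,w\le0$ and $J\ge0$. Define

$$m_i=\sum_jB_{ij}(f_j+p_jc_jR_j),\qquad n_i=\sum_jB_{ij}(g_j+p_j\sigma_jR_j).$$

By (9), $R_j\le m_j$. Hence (6) gives

$$B_{ij}R_j\le m_i,\qquad B_{ij}J_j\le J_i,\qquad B_{ij}S_j\le S_i. \tag{12}$$

Summing (9) with weights $B_{ij}$ now yields $R_i\ge m_i-\bar\sigma J_i$ and $(1-\bar c)J_i\le n_i$. So to prove $R_i>0$ it suffices to show

$$\bar\sigma n_i<(1-\bar c)\,m_i. \tag{13}$$

*Case (a).* Let $E=\sum_jB_{ij}(t_j-2\beta d_j)^+$. We first show that

$$E\le4\beta(1-P)S_i. \tag{14}$$

If $\beta=\frac12$, then (7), (8) and (12) give $E\le S_i\sum_jp_j^2\le(1-P)S_i$. Otherwise $\beta=\tau_k\ge(1-p_k)^2$ for some $k$. Then the $k^{\text{th}}$ term of $E$ vanishes, and $0<1-2\beta\le2p_k^2$. Using $2(1-p_k)\ge1$ and (8),

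$$\frac{E}{S_i}\le 2p_k^2+\sum_{j\ne k}p_j^2\le2(1-p_k)\sum_j\frac{p_j^2}{1-p_j}\le4(1-p_k)^2(1-P).$$

This proves (14).

By (10), $g_j-\beta\omega f_j\le\sigma_j(t_j-2\beta d_j)$. Also $\sigma_j-\beta\omega c_j\ge0$. With (12) we obtain

$$n_i-\beta\omega m_i\le\tfrac12E+(\bar\sigma-\beta\omega\bar c)\,m_i .$$

Multiply by $\bar\sigma$ and use (11):

$$\bar\sigma n_i\le\tfrac12\bar\sigma E+\big(\bar\sigma^2+(1-\bar c)\beta\omega\bar\sigma\big)m_i\le\tfrac12\bar\sigma E+(P-\bar c)\,m_i .$$

Finally $\bar\sigma\le P/2<\frac12$ and $m_i\ge\beta S_i>0$. So (14) gives $\frac12\bar\sigma E<(1-P)m_i$, and (13) follows.

*Case (b).* Let $F=\sum_jB_{ij}f_j\ge\frac34S_i$. By (7) and (10), $g_j\le\frac14\omega f_j+\frac18p_j\sigma_jS_j$. So, by (11) and (12),

$$\bar\sigma\sum_jB_{ij}g_j\le\tfrac14\omega\bar\sigma F+\tfrac18\bar\sigma^2S_i\le\left(\tfrac13+\tfrac16\right)(P-\bar c)F .$$

By Cauchy–Schwarz and (12), $\big(\sum_jB_{ij}p_j\sigma_jR_j\big)^2\le(m_i-F)\,m_i\,(P-\bar c)$. Hence

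$$\bar\sigma\sum_jB_{ij}p_j\sigma_jR_j\le(P-\bar c)\sqrt{m_i(m_i-F)}\le(P-\bar c)\left(m_i-\tfrac12F\right).$$

Adding the two bounds gives $\bar\sigma n_i\le(P-\bar c)m_i$, and (13) follows.

*4) Conclusion.* At $\omega=0$ we have $w=(I-\mathrm{diag}(p)B)^{-1}t>0$, so $R>0$. The vector $R$ is continuous in $\omega$, and by step 3 there is no first frequency at which one of its entries vanishes. Thus $R>0$ and $\mathrm{Im}\,w\le0$ for all $\omega\ge0$.

For $\theta\in[0,1]$ let $K_\theta=L(I-\theta\mathbf 1q^{\mathrm T})$. By the matrix determinant lemma,

$$\det(sI+K_\theta)=\det(sI+L)\,\chi_\theta(s),\qquad\chi_\theta(s)=1-\theta G+\theta s\,q^{\mathrm T}(sI+L)^{-1}\mathbf 1 . \tag{15}$$

At $s=\mathrm i\omega$,

$$\mathrm{Re}\big[(1+\beta s)\chi_\theta(s)\big]=1-\theta G-\theta\omega\sum_j\frac{q_j}{d_j}\,\mathrm{Im}\,w_j>0 .$$

So none of the real matrices $K_\theta$ has an eigenvalue on the imaginary axis. The eigenvalues of $K_0=L$ have positive real part, and by continuity so do those of $K_1=K$. □

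### *B. The exact stable capacity*

*Claim 3:* For $\kappa\ge1$, the family of all networks of index at most $\kappa$, with any number of players, has stable capacity $\kappa^{-1}e^{-1/\kappa}$. In particular, the transitive networks have stable capacity $1/e$.

*Proof:* The lower bound follows from (2) and Claim 2(a).

For the upper bound, take $N$ identical players with $a_{ij}=\kappa$ for $i\ne j$. Their largest feasible total demand is $(1-1/N)^{N-1}\to1/e$, which settles $\kappa=1$. For $\kappa>1$, fix $G\in(1/\kappa,1)$ and let $q_i=G/N$. Then

$$K\mathbf 1=(1-G)\,\frac{d_1}{h_1}\,\big(1-q_1-\kappa(N-1)q_1\big)\,\mathbf 1 .$$

For large $N$ this eigenvalue of $K$ is negative, so the NEP is unstable. Meanwhile $Y\to Ge^{-G}$. Now let $G\downarrow1/\kappa$. □

So transitive altruism costs nothing in this worst-case sense: $1/e$ is already the largest total demand that is feasible for every population.

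## IV. Instability under intransitive altruism

Below we use the Routh–Hurwitz criterion for a cubic $s^3+b_2s^2+b_1s+b_0$ with positive coefficients. All its roots have negative real part if $b_2b_1>b_0$. A complex pair has positive real part if $b_2b_1<b_0$.

### *A. A chain of four players*

*Claim 4:* (a) Suppose that a network contains four players with

$$a_{12},\,a_{23},\,a_{34}>0\qquad\text{and}\qquad a_{13}=a_{14}=a_{24}=0.$$

Then its stable capacity is zero, whatever its other weights are.

(b) If $N\le3$ and all $a_{ij}\le1$, then every efficient NEP is stable.

*Proof:* (a) Fix $x\in(0,\frac14)$. Take $q_i=x$ and $d_i=\varepsilon^{4-i}$ for $i\le4$. Take $q_i=\varepsilon^5$ and $d_i=\varepsilon^4$ for $i>4$. By (3), as $\varepsilon\to0$ the matrix $L$ converges to one whose only nonzero entries are

$$L_{12}=L_{23}=L_{34}=-\frac1x,\qquad L_{44}=\frac1{1-x},\qquad L_{ii}=1\quad(i>4).$$

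For this limit, $(sI+L)u=\mathbf 1$ gives $u_4=1/(s+L_{44})$ and $u_i=(1+u_{i+1}/x)/s$ for $i\le3$. Substituting in (15), $\det(sI+K)$ converges to $s(s+1)^{N-4}$ times

$$s^3+4s^2+\frac{2}{x(1-x)}\,s+\frac1{x^2(1-x)}. \tag{16}$$

If $x<\frac18$, this cubic has roots with positive real part, so the NEP is unstable for small $\varepsilon$. Since $Y\le G\to4x$, the total demand can be made arbitrarily small.

(b) Entrywise $\mathrm{diag}(q)A\le q\mathbf 1^{\mathrm T}$, which has spectral radius $G<1$. So $L$ is a nonsingular M-matrix, and $(L^{-1})_{ii}\ge1/L_{ii}\ge1-q_i$. Also

$$K^{-1}=\Big(I+\frac{\mathbf 1q^{\mathrm T}}{1-G}\Big)L^{-1}\ge L^{-1},$$

so $\mathrm{tr}\,K^{-1}>N-1$. Moreover $\det K=(1-G)\det L>0$ and $\mathrm{tr}\,K=N$. This settles $N=2$. For $N=3$,

$$\det(sI+K)=s^3+3s^2+(\det K)(\mathrm{tr}\,K^{-1})\,s+\det K,$$

and the Routh–Hurwitz criterion gives stability. □

### *B. Numerical example*

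Place four players on a line, each transmitting with probability $x$ and giving a weight $\rho\in(0,1]$ to his/her immediate neighbors only. The limiting complex eigenvalues, computed from (16), do not depend on $\rho$:

| $x$ | total demand | complex roots of (16) |
|---|---|---|
| $1/5$ | $0.41$ | $-0.4\pm3.1\,\mathrm i$ |
| $1/8$ | $0.33$ | $\pm4.3\,\mathrm i$ |
| $1/20$ | $0.17$ | $1.4\pm7.7\,\mathrm i$ |
| $1/100$ | $0.04$ | $7.9\pm21.2\,\mathrm i$ |

Here the oscillation grows faster as the channel empties. It can be removed by *adding* altruism. The network $a_{ij}=\rho^{|i-j|}$ is transitive, so by Claim 2(a) it is stable in all four rows, for all curvatures.

### *C. Altruism between classes of players*

A protocol designer may fix how classes of traffic regard one another without knowing how many players each class will have. Consider finitely many classes. A player of class $\mathsf A$ gives weight $r_{\mathsf{AB}}\ge0$ to every other player of class $\mathsf B$. Assume $r_{\mathsf{AA}}>0$ for every class, and say that $\mathsf A$ *cares about* $\mathsf B$ if $r_{\mathsf{AB}}>0$. Let $\mathcal F(r)$ be the family of networks obtained from all choices of class sizes, empty classes included.

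*Claim 5:* The stable capacity of $\mathcal F(r)$ is positive if and only if "cares about" is a transitive relation. If all nonzero $r_{\mathsf{AB}}$ equal one number $\rho\le1$, the stable capacity is $1/e$ when the relation is transitive and $0$ when it is not.

*Proof:* Suppose that the relation is transitive. The index of every network in $\mathcal F(r)$ is then at most the largest of $1$, the weights $r_{\mathsf{AB}}$, and the ratios $r_{\mathsf{AB}}r_{\mathsf{BC}}/r_{\mathsf{AC}}$ with nonzero numerator. So Claim 3 gives a positive capacity. With a common weight $\rho\le1$ the index is 1, and feasibility bounds the capacity by $1/e$ as before.

Now suppose $r_{\mathsf{AB}},r_{\mathsf{BC}}>0$ and $r_{\mathsf{AC}}=0$. These three classes are necessarily distinct. Fix any $\ell>0$ such that $5\ell$, $2\ell r_{\mathsf{CC}}$ and $\ell r_{\mathsf{AA}}$ are all less than 1. We construct an unstable NEP with $Y\le G=5\ell$.

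Let $n$ be a large integer, and form five groups as in the table below. Group $k$ has $N_k$ identical players, each with transmission probability $\ell/N_k$ and curvature $\Delta_k/N_k$. Write $r_{kl}$ for the weight between the classes of groups $k$ and $l$. By (3), the ratio $h_i/d_i$ in group $k$ is

$$T_k=\Big(1-\frac{\ell}{N_k}\Big)^2-\frac{r_{kk}\ell^2}{N_k^2}+\frac{\ell^2}{N_k\Delta_k}\sum_lr_{kl}\Delta_l .$$

| group $k$ | class | $N_k$ | $\Delta_k$ | $T_k$, asymptotically |
|---|---|---|---|---|
| 1 | $\mathsf C$ | $n$ | $1$ | $1$ |
| 2 | $\mathsf C$ | $n^6$ | $n^{-5}$ | $1$ |
| 3 | $\mathsf B$ | $n$ | $n^{-3}$ | $\ell^2r_{\mathsf{BC}}\,n^2$ |
| 4 | $\mathsf A$ | $n$ | $n^{-5}$ | $\ell^2r_{\mathsf{AB}}\,n$ |
| 5 | $\mathsf A$ | $n^2$ | $n^{-7}$ | $\ell^2r_{\mathsf{AB}}\,n^2$ |

We seek a solution of (4) in which $u$ equals $w_k/\Delta_k$ on group $k$. The equation $(sI+L)u=\mathbf 1$ becomes

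$$\Big(sT_k+1+\frac{(r_{kk}-1)\ell}{N_k}\Big)w_k=T_k\Delta_k+\ell\sum_lr_{kl}w_l,\qquad k=1,\dots,5 .$$

Put $s=\zeta/T_4$ and $v=(w_1,w_2,nw_3,nw_4,n^2w_5)$. Multiply the last two equations by $n$; they do not involve $w_1$ or $w_2$, because $r_{\mathsf{AC}}=0$. As $n\to\infty$, the coefficients converge, locally uniformly in $\zeta$, to those of

$$v_1-1=v_2=\ell r_{\mathsf{CC}}(v_1+v_2),\qquad \frac{r_{\mathsf{BC}}}{r_{\mathsf{AB}}}\,\zeta v_3=\ell r_{\mathsf{BC}}(v_1+v_2),$$

$$(1+\zeta)v_4=\zeta v_5=\ell\,(r_{\mathsf{AB}}v_3+r_{\mathsf{AA}}v_4).$$

This block triangular system is nonsingular for $\mathrm{Re}\,\zeta>0$, so $v$ converges to its solution locally uniformly there. Since $\chi(s)=1-5\ell+s\ell\sum_kw_k/\Delta_k$, only groups 2 and 5 contribute at leading order:

$$\frac{\chi(s)}{s\,\ell\,n^5}\;\to\;v_2+v_5=\frac{\ell r_{\mathsf{CC}}}{1-2\ell r_{\mathsf{CC}}}\cdot\frac{\zeta^3+(1-\ell r_{\mathsf{AA}})\zeta^2+\mu\zeta+\mu}{\zeta^2\,(\zeta+1-\ell r_{\mathsf{AA}})},\qquad\mu:=\frac{\ell r_{\mathsf{AB}}^2}{r_{\mathsf{CC}}}.$$

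Because $(1-\ell r_{\mathsf{AA}})\mu<\mu$, the cubic has a root with positive real part. By Hurwitz's theorem on zeros of locally uniform limits of analytic functions, $\chi$ has a zero with $\mathrm{Re}\,s>0$ for all large $n$. By Claim 1 the NEP is unstable. □

## V. Discussion: Scope of the results

### *A. Weights no larger than one*

For $\kappa>1$, the players who attain the bound of Claim 3 value each other above themselves. The order $1/\kappa$ of the bound does not depend on this.

*Claim 6:* For all large $\kappa$, some four-player network of index $\kappa$ with all $a_{ij}\le1$ has stable capacity at most $104/\kappa$.

*Proof:* Take $a_{ij}=\kappa^{1+i-j}$ for $i<j$ and $a_{ij}=0$ for $i>j$. With $c=26$, take $q_i=c/\kappa$ for all $i$, $d_i=c^2\kappa^{i-1}$ for $i\le3$, and $d_4=\kappa^4$. Put $v_i=q_iu_i$ for $i\le 3$. As $\kappa\to\infty$, the system $(sI+L)u=\mathbf 1$ tends to

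$$(1+s)u_4=1,\qquad (1+2s)v_i=u_4+c\sum_{i<j\le3}v_j\quad(i\le3).$$

So, locally uniformly on $\mathrm{Re}\,s>0$,

$$(1+s)(1+2s)^3\chi(s)\;\to\;8s^4+32s^3+(30+6c)s^2+(10+3c+c^2)s+1 .$$

The second Hurwitz determinant of this quartic is $32\cdot186-8\cdot764<0$, so it has a root with positive real part. We conclude as in Claim 5, noting that $Y\le G=104/\kappa$. □

### *B. What is not covered*

Our results concern local stability, equal update rates and throughput-based costs. The examples in Claims 4–6 use widely different curvatures, so they describe the worst case over utilities. For transitive networks with $N\ge4$, Claim 2 leaves some efficient NEPs undecided. All of these have both $Y>1/e$ and some $q_i>1/8$. We do not know whether any of them is unstable.

## VI. Summary

We studied the efficient equilibrium of $N$-player slotted ALOHA on a general altruism network. Networks of index at most $\kappa$ have stable capacity exactly $\kappa^{-1}e^{-1/\kappa}$, which is the classical $1/e$ in the transitive case. A four-player chain without shortcuts reduces the stable capacity to zero. For classes that care about themselves, transitivity of "cares about" is necessary and sufficient for a positive stable capacity over all class sizes.
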